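# Exact Identification Rates for Bilinear Dynamical Systems, from Stable to Explosive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marginally mean-square stable bilinear system can be learned from one trajectory of length $T$ with error $\tilde O(T^{-1/2})$. We determine what happens on and beyond this stability boundary. We prove that least squares is instance-optimal, up to factors independent of $T$, for every system that is almost surely stable or has no repeated unstable mode. The second condition holds for almost every system and does not restrict the growth of the state. The optimal error has five phases: $T^{-1/2}$, $(T\log T)^{-1/2}$, $T^{-1/\kappa}$, $e^{-\Theta(\sqrt T)}$ and $e^{-\lambda T+O(\sqrt T)}$, where $\kappa<2$ is a tail index and $\lambda$ is the Lyapunov exponent. For generic systems, the usual Gaussian confidence ellipsoid is asymptotically exact in all five phases. The main tool is a small-ball argument that needs no upper bound on the state.

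## I. Introduction

Bilinear systems, in which the input multiplies the state, are among the simplest nonlinear control systems. They describe many engineering and biological processes [2], and they arise from Koopman liftings of control-affine dynamics. Sattar, Oymak and Ozay [1] proved that least squares learns such a system from one trajectory with error $\tilde O(T^{-1/2})$, provided its second-moment operator $\tilde A$ has spectral radius at most one. They left open how the error depends on $\tilde A$, and cautioned that an input strong enough to violate this condition might prevent learning. Both points belong to one question: how does instability affect the speed at which a bilinear system can be learned?

For linear systems, stable, unit-root and explosive modes give errors of order $T^{-1/2}$, $T^{-1}$ and $e^{-cT}$ [3]–[5], and least squares is instance-optimal in the stable case [6]. Work following [1] treats partial observations [7], bounded noise [8] and analytic features [9]; see the tutorial [10]. To our knowledge, its least-squares bounds are all of order $T^{-1/2}$, and no instance-wise rate is known beyond mean-square stability.

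Related effects are known in time series. Heavy-tailed noise accelerates least squares [11], and scalar models with *unobserved* random coefficients admit asymptotically normal estimators without stationarity [12]. Power tails and $\sqrt T$ fluctuations of random matrix products are also classical [13]–[15], under conditions such as invertibility, proximality or positivity. We prove the versions we need under irreducibility alone.

Our contributions are as follows. (i) We show that the empirical covariance is equivalent to a Gramian computed along the realized inputs, with no logarithmic loss. (ii) We deduce that least squares is instance-optimal. (iii) We evaluate the optimal rate in every stability regime. For irreducible systems, the mean-square stable region is exactly where learning is slowest. (iv) We obtain confidence regions that require no knowledge of the regime.

## II. Preliminaries and Problem Setup

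*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $P_U$ is the orthogonal projection onto $U$. Positive constants $c,C$ may depend on the system but never on $T$.

For random sequences, $X_T\lesssim Y_T$ means that for each $\delta>0$ there are $C,T_0$, depending only on $\delta$ and the system, such that $\mathbb P(X_T\le CY_T)\ge1-\delta$ for all $T\ge T_0$. Symmetric matrices are compared in the semidefinite order. We write $\asymp$ when both directions hold.

### A. Bilinear Dynamical Systems

We consider the model of [1],

$$x_{t+1}=M_tx_t+w_{t+1},\qquad M_t=A_0+\sum_{k=1}^m u_t[k]A_k\in\mathbb R^{n\times n}.\tag{1}$$

**Assumption 1.** The inputs $u_t\sim\mathcal N(0,I_m)$ and noises $w_t\sim\mathcal N(0,I_n)$ are all independent, and $x_0=0$.

The unit variances are a normalization. The input level can be absorbed into $A_1,\dots,A_m$, and the least-squares error does not depend on the noise level.

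Put $\tilde u_t=(1,u_t)$, $z_t=\tilde u_t\otimes x_t$ and $A_\star=[A_0\ \cdots\ A_m]$. The least-squares estimator satisfies

$$\hat A-A_\star=S_TV_T^{-1},\qquad S_T=\sum_{t=1}^Tw_{t+1}z_t^\top,\qquad V_T=\sum_{t=1}^Tz_tz_t^\top .\tag{2}$$

For $\theta=(\theta_0,\dots,\theta_m)\in(\mathbb R^n)^{m+1}$ we write $\theta(u_t)=\sum_k\tilde u_t[k]\theta_k$, so that $\theta^\top z_t=\theta(u_t)^\top x_t$.

Let $\Phi_{t,s}=M_{t-1}\cdots M_s$, with $\Phi_{t,t}=I$ and $\Phi_t=\Phi_{t,0}$. Writing $u$ for the whole input sequence, define

$$G_T=\sum_{1\le s\le t\le T}\Phi_{t,s}\Phi_{t,s}^\top=\mathbb E\Big[\sum_{t=1}^Tx_tx_t^\top\,\Big|\,u\Big],\qquad \gamma_T=\lambda_{\min}(G_T),\qquad g_T=\operatorname{tr}G_T .\tag{3}$$

Note that $\gamma_T\ge T$.

### B. Stability and modes of bilinear systems

Let $\rho$ be the spectral radius of $\tilde A=\sum_{k=0}^mA_k\otimes A_k$. For $q>0$ define

$$\lambda=\lim_t\tfrac1t\mathbb E\log\|\Phi_t\|,\qquad h_t(q)=\mathbb E\|\Phi_t\|^q,\qquad \Lambda(q)=\lim_t\tfrac1t\log h_t(q).$$

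By submultiplicativity both limits are infima. Since $\tilde A^t=\mathbb E[\Phi_t\otimes\Phi_t]$, we have $\Lambda(2)=\log\rho\ge2\lambda$. The system is *mean-square stable* if $\rho<1$ and *almost surely stable* if $\lambda<0$.

If $\lambda<0$, then $\Lambda(q)<0$ for small $q$, because $q^{-1}\log h_t(q)\to\mathbb E\log\|\Phi_t\|$ as $q\downarrow0$. If also $\rho\ge1$, the convex function $\Lambda$ has a unique zero $\kappa\in(0,2]$, called the *tail index*. It equals 2 exactly when $\rho=1$. We set $\kappa=2$ when $\rho<1$.

**Definition 1.** A subspace is *invariant* if every $A_k$ preserves it. The system is *irreducible* if it has no invariant subspaces other than $0$ and $\mathbb R^n$. A maximal chain of invariant subspaces makes all $A_k$ block triangular, with irreducible diagonal blocks called *modes*. These are unique up to order and simultaneous similarity. A mode is *simple* if it occurs once. It is *autonomous* if it is the system induced on $\mathbb R^n/U$ for an invariant subspace $U$.

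**Assumption 2.** At least one of the following holds:

- **(A)** Every mode with $\rho\ge1$ is simple.
- **(B)** The system has $\lambda<0$.

Condition (A) holds for all irreducible systems. For $m\ge1$ these form an open set of full measure. Some assumption is necessary, since least squares is inconsistent already for $x_{t+1}=2x_t+w_{t+1}$ in $\mathbb R^2$ [5], [16].

We will repeatedly use the following anti-concentration inequality.

**Lemma 1** (Carbery–Wright [17, Thm. 8]). *Let $f\ge0$ be a nonzero polynomial of degree at most $D$ in independent standard Gaussians. Then $\mathbb P(f\le\epsilon\,\mathbb Ef)\le CD\epsilon^{1/D}$, with $C$ absolute.*

Consequently $\mathbb E(f/\mathbb Ef)^{-1/(2D)}\le CD$. Together with Markov's inequality, the lemma shows that $\log(f/\mathbb Ef)$ has exponential tails with constants depending only on $D$. It also gives

$$f_T\asymp\mathbb E[f_T\mid u]\tag{4}$$

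whenever $f_T\ge0$ is, given the inputs, a polynomial of bounded degree in the noise.

## III. Bilinear System Identification

Assumption 1 is in force throughout. Our first result determines the empirical covariance in every direction.

**Theorem 1** (Exact excitation). *Under Assumption 2, $V_T\asymp I_{m+1}\otimes G_T$.*

This determines the difficulty of identification.

**Theorem 2** (Instance optimality).

*(a) Under Assumption 2, $\|\hat A-A_\star\|\lesssim\gamma_T^{-1/2}$. If the system is irreducible, then $\|\hat A-A_\star\|\asymp\gamma_T^{-1/2}$.*

*(b) Fix any system, input sequence, estimator, $T$ and $\delta\in(0,1)$. There is a system within distance $\delta\gamma_T^{-1/2}$ of $A_\star$ on which the estimator has error at least $\delta^2\gamma_T^{-1/2}/6$ with probability at least $1-\delta$.*

We next evaluate this rate. Call the system *nonlinear* if $A_k\ne0$ for some $k\ge1$.

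**Theorem 3** (Phase diagram).

*(a) For an irreducible nonlinear system, exactly one row below applies. Here $\varepsilon_T$ is either $\|\hat A-A_\star\|$ or $\gamma_T^{-1/2}$.*

| Regime | Error |
|---|---|
| $\rho<1$ | $\varepsilon_T\asymp T^{-1/2}$ |
| $\rho=1$ | $\varepsilon_T\asymp(T\log T)^{-1/2}$ |
| $\rho>1$ and $\lambda<0$ | $\varepsilon_T\asymp T^{-1/\kappa}$, with $0<\kappa<2$ |
| $\lambda=0$ | $\log(1/\varepsilon_T)\asymp\sqrt T$ |
| $\lambda>0$ | $\lvert\log(1/\varepsilon_T)-\lambda T\rvert\lesssim\sqrt T$ |

*For an irreducible linear system, the first and last rows hold, and $\lambda=0$ gives $\varepsilon_T\asymp T^{-1}$.*

*(b) Let $\mu$ range over the autonomous modes, driven by the same inputs. Under (A), $\gamma_T\asymp\min_\mu\gamma_T(\mu)$. Under (B), $\log\gamma_T/\log T\to2/\max_\mu\kappa(\mu)$ in probability.*

*(c) If the input of an irreducible nonlinear system is multiplied by $\sigma$, then $\lambda\to\infty$ as $\sigma\to\infty$.*

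Thus a sufficiently strong input makes identification of any irreducible nonlinear system exponentially fast. Part (b) says that the slowest autonomous mode sets the rate. The three middle rows have no counterpart for linear systems with Gaussian noise.

The regime is usually unknown, but inference does not require it.

**Theorem 4** (Inference). *Suppose the system is nonlinear and the products of $A_0,\dots,A_m$ of some fixed length span $\mathbb R^{n\times n}$. Then $(\hat A-A_\star)V_T^{1/2}$ converges in law to a matrix of independent standard Gaussians.*

For $m\ge1$, this hypothesis holds outside a proper algebraic set, and it implies irreducibility. The Dickey–Fuller anomaly of linear unit roots [18] therefore does not occur at either stability boundary.

The small-ball method of [1], [3] pays the logarithm of an upper bound on $V_T$, which is of order $T$ for explosive systems. A second difficulty is that a few bursts can dominate $V_T$, and the inputs near the largest burst are not typical. The following three lemmas address these difficulties. They hold for every system and are proved in Section III-E.

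The first says that a rare local event cannot capture much of the energy of the trajectory.

**Lemma 2.** *Fix a matrix $Q\neq0$, an integer $k\ge1$ and $p>1$. Put $a_t=\|Qx_t\|^2$. Let $Y_t\ge0$ be a function of $x_t$ and $\omega_t=(u_t,\dots,u_{t+k-1})$ with $\mathbb E[Y_t^p\mid x_t]\le y^p$. Then, with $C_p$ depending only on $p$,*

$$\mathbb E\,\frac{\sum_{t=1}^Ta_tY_t}{\sum_{t=1}^Ta_t}\le C_pk^2y\qquad\text{for every }T.$$

Let $\mathcal A$ be the algebra generated by $I,A_0,\dots,A_m$. Fix a basis $B_i$ of $\mathcal A$ and put $\Gamma(x)=\sum_iB_ixx^\top B_i^\top$.

**Lemma 3.** *Let $k=(m+1)n^4$, and let $W_t(x)$ be the sum of the outer products of the vectors $\tilde u_{t+i}\otimes\Phi_{t+i,t}x$ with themselves, for $0\le i<k$. There is an almost surely positive function $b(\omega_t)$ such that*

$$W_t(x)\succeq b(\omega_t)\,I\otimes\Gamma(\Phi_{t+k,t}x)\qquad\text{for all }x.$$

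**Lemma 4.** $V_T\gtrsim TI$.

### A. Proof of Theorem 1

It suffices to find $H\succ0$, depending only on $T$ and the inputs, with $V_T\asymp I\otimes H$. Indeed, the first block $X=\sum_tx_tx_t^\top$ then satisfies $X\asymp H$. By (4), $\operatorname{tr}(H^{-1}G_T)\asymp\operatorname{tr}(H^{-1}X)\lesssim1$ and $\operatorname{tr}(G_T^{-1}X)\lesssim1$. Hence $G_T\lesssim H\lesssim X\lesssim G_T$.

Steps (a)–(c) treat condition (A), and steps (d)–(f) treat condition (B).

*(a) Directions excited by a mode:* Let $\mu_1,\dots,\mu_\ell$ be the modes with $\rho\ge1$. Say that an invariant subspace or quotient *carries* $\mu_j$ if $\mu_j$ is one of its modes. By simplicity, exactly one of $U$ and $\mathbb R^n/U$ carries $\mu_j$. The invariant subspaces not carrying $\mu_j$ are closed under sums, and those carrying it are closed under intersections. Let $R_j$ be the largest of the former and $N_j$ the smallest of the latter. We claim that

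$$\Gamma(x)\succeq c\operatorname{dist}(x,R_j)^2P_{N_j}\qquad\text{for all }x.\tag{5}$$

Consider the two-sided ideal $\mathcal J=\{B\in\mathcal A:BR_j=0,\ B\mathbb R^n\subset N_j\}$. Distinct modes have distinct maximal ideals as annihilators. By the Chinese remainder theorem, some $E\in\mathcal A$ acts as the identity on $\mu_j$ and as zero on all other modes. It is nilpotent on $R_j$ and on $\mathbb R^n/N_j$, so $E^n\in\mathcal J$.

If $x\notin R_j$, then $\mathcal Ax$ carries $\mu_j$. The quotient $\mathcal Ax/\mathcal Jx$ does not, because $E^n$ vanishes on it. So $\mathcal Jx$ carries $\mu_j$, and $\mathcal Jx=N_j$. The surjection $B\mapsto Bx$ from $\mathcal J$ to $N_j$ depends only on $x$ modulo $R_j$. By compactness, its least singular value is at least $c\operatorname{dist}(x,R_j)$. This proves (5).

Also, if $x\notin R_j$, then $A_kx\notin R_j$ for some $k$. Otherwise $R_j+\mathbb Rx$ would be a larger invariant subspace not carrying $\mu_j$. Compactness gives

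$$\mathbb E\operatorname{dist}(M_tx,R_j)^2\ge c\operatorname{dist}(x,R_j)^2.\tag{6}$$

Define

$$\mathcal E_j=\mathbb E\Big[\sum_{t=1}^T\operatorname{dist}(x_t,R_j)^2\,\Big|\,u\Big],\qquad H=TI+\sum_{j=1}^\ell\mathcal E_jP_{N_j}.\tag{7}$$

*(b) Lower bound:* Fix $j$, put $a_t=\operatorname{dist}(x_t,R_j)^2$, and take $k$ from Lemma 3. Iterate (6) $k$ times and apply Lemma 1. Together with Lemma 3 and (5), this gives, for every $\epsilon>0$, a constant $c_\epsilon>0$ such that

$$W_t(x_t)\succeq c_\epsilon a_t\,I\otimes P_{N_j}$$

with conditional probability at least $1-\epsilon$ given $x_t$.

Apply Lemma 2 to the indicator of failure, with $p=2$. The failing times account for an expected fraction at most $C\sqrt\epsilon$ of $\sum_{t\le T-k}a_t$. Hence

$$\sum_{t\le T-k}W_t(x_t)\gtrsim\Big(\sum_{t\le T-k}a_t\Big)I\otimes P_{N_j}.$$

Since $R_j$ is invariant, the conditional mean of $\sum_{T-k<t\le T}a_t$ given $x_{T-k}$ is at most $C(a_{T-k}+1)$. With (4), this yields $\sum_{t\le T-k}a_t\asymp\mathcal E_j$.

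Finally, $z_{t+i}-\tilde u_{t+i}\otimes\Phi_{t+i,t}x_t$ has bounded second moment for $i<k$. Thus $\sum_{t\le T-k}W_t(x_t)\lesssim V_T+TI\lesssim V_T$, by Lemma 4. Summing over $j$ gives $V_T\gtrsim I\otimes H$.

*(c) Upper bound:* For $J\subset\{1,\dots,\ell\}$, put $N_J=\sum_{j\in J}N_j$. We claim that

$$\sum_{t=1}^T\|\tilde u_t\|^2\operatorname{dist}(x_t,N_J)^2\lesssim T+\sum_{j\notin J}\mathcal E_j.\tag{8}$$

Lemma 2 with $k=1$ allows us to drop the factor $\|\tilde u_t\|^2$. Let $R$ be the intersection of those $R_j$ that contain $N_J$, with $R=\mathbb R^n$ if there are none. Their indices lie outside $J$. Let $y_t$ and $y'_t$ be the components of $x_t$ in $R\cap N_J^\perp$ and $R^\perp$. By (4), $\sum_t\|y_t'\|^2\lesssim\sum_{j\notin J}\mathcal E_j$. Moreover,

$$y_{t+1}=M'_ty_t+M_t''y'_t+w'_{t+1},$$

where $M'_t$ is the system induced on $R/N_J$.

This system carries no $\mu_j$, so all its modes are mean-square stable. The system itself is then mean-square stable. Indeed, its second-moment operator is block triangular, and the powers of each diagonal block decay by Cauchy–Schwarz. Hence the part of $y_t$ driven by $w'$ has expected total energy at most $CT$.

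For the other part, put $Y_{s,l}=\|\Phi'_{s+l,s+1}M''_s\|^2$. We have $\mathbb E\|\Phi'_l\|^2<1$ for some $l$, and this persists for a slightly larger exponent. Therefore $(\mathbb EY_{s,l}^p)^{1/p}\le C\beta^l$ for some $p>1$ and $\beta<1$. By Minkowski's inequality, the square root of the energy of this part is at most

$$\sum_{l\ge1}\Big(\sum_{s\le T}\|y_s'\|^2Y_{s,l}\Big)^{1/2}.$$

By Lemma 2, its ratio to $(\sum_s\|y'_s\|^2)^{1/2}$ has mean at most $C\sum_ll\beta^{l/2}<\infty$. This proves (8).

Now order the modes so that $\mathcal E_1\ge\dots\ge\mathcal E_\ell$. The order is random, but (8) holds for all $J$ simultaneously. Put $F_i=N_{\{1,\dots,i\}}$, $F_0=0$, $F_{\ell+1}=\mathbb R^n$ and $\mathcal E_{\ell+1}=0$. Let $Q_i=P_{F_i}-P_{F_{i-1}}$. Cauchy–Schwarz and (8) give

$$V_T\lesssim I\otimes\sum_{i=1}^{\ell+1}(T+\mathcal E_i)Q_i.$$

For $i\le\ell$ we have $Q_i\preceq C\sum_{j\le i}P_{N_j}$, so $\mathcal E_iQ_i\preceq CH$. This completes the proof under (A).

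*(d) A scale function under (B):* Fix $q\in(0,1]$ with $\Lambda(q)<0$, and extend the inputs to negative times. For $v\in\mathbb R^n$, the sequence $v_l=\Phi_{t,t-l}^\top v$ is a Markov chain. Define

$$Y(v)=\sum_{l\ge0}\|v_l\|^2,\qquad\psi(v)=\mathbb E\min\{Y(v),1\}.$$

Then $\sqrt\psi$ is subadditive, and $\min\{\|v\|^2,1\}\le\psi(v)\le C\|v\|^q$. Also $\psi(v)\le\psi(av)\le a^2\psi(v)$ for $a\ge1$. We need two further properties:

$$\psi(\eta v)\le C\eta^q\psi(v)\quad\text{for }\|v\|\le1,\ 0<\eta\le1,\tag{9}$$

$$\psi(B^\top v)\le C\psi(v)\quad\text{for }B\in\mathcal A,\ \|B\|\le1.\tag{10}$$

For (9), let $\tau\ge1$ be the first index at which the partial sum of $Y(v)$ exceeds one. Both $\mathbb P(\tau<\infty)$ and $\mathbb E\sum_{l<\tau}\|v_l\|^2$ are at most $\psi(v)$. One more step of the chain gives $\mathbb E[\|v_\tau\|^2;\tau<\infty]\le C\psi(v)$. Using $\|v_\tau\|^q\le1+\|v_\tau\|^2$ and the strong Markov property,

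$$\psi(\eta v)\le\eta^2\psi(v)+C\eta^q\,\mathbb E[\|v_\tau\|^q;\tau<\infty]\le C\eta^q\psi(v).$$

For (10), note that $Y(v)\ge Y'(M_{t-1}^\top v)$, where $Y'$ is a copy of $Y$ independent of $M_{t-1}$. Given $Y'$, the right side is quadratic in $u_{t-1}$, with mean $\sum_kY'(A_k^\top v)$. Lemma 1 gives $\psi(A_k^\top v)\le C\psi(v)$. Iteration and subadditivity give (10).

*(e) Independent trials:* Let $L$ be the first $l$ with $\|\Phi_{t,t-l}\|\le\eta$, and put $Y^L(v)=\sum_{l<L}\|v_l\|^2$. Then $\mathbb EL<\infty$. For a small fixed $\eta$ and all $\|v\|\le1$, (9) and (10) give $\psi(v_L)\le\psi(v)/2$. Hence $\mathbb E\min\{Y^L(v),1\}\ge\psi(v)/2$.

Run such trials backwards from $t_1=T$, with $t_{i+1}=t_i-L_i-1$. They are independent and identically distributed. For $N=\lfloor cT\rfloor$ with $c$ small, the event $\Omega=\{t_{N+1}\ge0\}$ has probability tending to one.

On $\Omega$, given the inputs and the noise up to time $t_{i+1}$, the variable $\theta^\top z_{t_i}$ is Gaussian with variance at least $U_i=Y^{L_i}(\theta(u_{t_i}))$. If all $\|\theta_k\|\le1$, Lemma 1 gives $\mathbb E\min\{U_i,1\}\ge c\max_k\psi(\theta_k)$. A Gaussian $Z$ with variance at least $U$ satisfies $\mathbb Ee^{-Z^2}\le(1+2U)^{-1/2}\le1-\frac13\min\{U,1\}$. Successive conditioning gives

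$$\mathbb E\big[e^{-\theta^\top V_T\theta};\Omega\big]\le\exp\big(-cT\max_k\psi(\theta_k)\big).\tag{11}$$

*(f) Finalizing the proof:* For $T\ge2$, the set $K=\{v:T\psi(v)\le1\}$ is a symmetric compact neighborhood of zero. By John's theorem, some ellipsoid $\mathcal B=\{v:v^\top Hv\le1\}$ satisfies $\mathcal B\subset\operatorname{conv}K\subset\sqrt n\,\mathcal B$. Carathéodory's theorem and the properties of $\psi$ give

$$v^\top Hv=1\quad\Longrightarrow\quad\|v\|\le T^{-1/2}\ \text{ and }\ \frac1{4n}\le T\psi(v)\le(n+1)^2.$$

For such $v$ and $\theta=e_k\otimes v$, Jensen's inequality and (9) yield $\mathbb E\min\{\epsilon^2\theta^\top V_T\theta,1\}\le T\psi(\epsilon v)\le C\epsilon^q$. Applying this to an $H$-orthonormal basis proves $V_T\lesssim I\otimes H$.

Conversely, let $\theta^\top(I\otimes H)\theta=1$ and $T\ge\epsilon^{-2}$. By (9), $T\max_k\psi(\theta_k/\epsilon)\ge c\epsilon^{-q}$. Applying (11) to $\theta/\epsilon$ gives

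$$\mathbb P(\theta^\top V_T\theta\le\epsilon^2,\ \Omega)\le\exp(1-c\epsilon^{-q}).$$

Choose $C_1$ so that $V_T\preceq C_1^2I\otimes H$ with probability at least $1-\delta$. In the norm of $I\otimes H$, take an $\epsilon/(2C_1)$-net of the unit sphere. Its size is polynomial in $1/\epsilon$. For small fixed $\epsilon$ and large $T$, a union bound gives $V_T\succeq(\epsilon^2/4)I\otimes H$ with probability at least $1-3\delta$. ∎

### B. Proof of Theorem 2

*(a) Least squares:* Write $\bar G=I\otimes G_T$. Orthogonality of martingale increments, (4) and Theorem 1 give

$$\mathbb E\big[\|S_T\bar G^{-1/2}\|_F^2\mid u\big]=n\,\mathbb E[\operatorname{tr}(\bar G^{-1}V_T)\mid u]\lesssim1.$$

Therefore

$$\|\hat A-A_\star\|\le\|S_T\bar G^{-1/2}\|\,\|\bar G^{1/2}V_T^{-1}\bar G^{1/2}\|\,\gamma_T^{-1/2}\lesssim\gamma_T^{-1/2}.$$

For an irreducible system, the matrix $H$ in (7) is a multiple of the identity. Hence

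$$V_T\asymp g_TI,\qquad\gamma_T\asymp g_T.\tag{12}$$

By (4), $\|S_T\|_F^2\gtrsim g_T$. So $\|\hat A-A_\star\|\ge\|S_T\|/\|V_T\|\gtrsim\gamma_T^{-1/2}$.

*(b) Arbitrary estimators:* We use a change of measure, as in [3], [6]. Let $v$ be a unit vector with $v^\top G_Tv=\gamma_T$. Put $N=\lceil2/\delta\rceil$ and $\epsilon=\delta\gamma_T^{-1/2}/N$. For $1\le j\le N$, obtain $A^{(j)}$ by adding $j\epsilon vv^\top$ to $A_0$.

Given the inputs, the Kullback–Leibler divergence of the law under $A_\star$ from that under $A^{(j)}$ is $j^2\epsilon^2\gamma_T/2\le\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta/2$.

The events that the estimate lies at distance less than $\epsilon/2$ from $A^{(j)}$ are disjoint. One of them has probability at most $1/N\le\delta/2$ under $A_\star$, and hence at most $\delta$ under $A^{(j)}$. Finally, $\epsilon/2\ge\delta^2\gamma_T^{-1/2}/6$. ∎

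### C. Proof of Theorem 3

In steps (a)–(e) the system is irreducible, so by (12) it suffices to evaluate $g_T$. If $\rho<1$, then $g_T\ge T$ and $\mathbb Eg_T\le CT$. If the system is linear with $\lambda=0$, then $A_0$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one, so $g_T\asymp T^2$. We may now assume that the system is nonzero. A *word* is a product of the matrices $A_k$.

*(a) Moments:* We adapt the quasi-multiplicativity argument for irreducible matrix families [19]. Applied to a unit vector $x$, the words of length less than $n$ span $\mathbb R^n$. By compactness, $\sum_{j<n}\mathbb E\|P\Phi_jx\|^2\ge c\|P\|^2$ for every matrix $P$. Lemma 1 gives the same inequality for every exponent $q\in(0,2]$, with $c$ independent of $q$.

Taking $P$ to be an independent copy of $\Phi_t$, we obtain

$$c\,h_t(q)\le\sum_{j<n}\mathbb E\|\Phi_{t+j}x\|^q\le C\,\mathbb E\|\Phi_tx\|^q.$$

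It follows that $c\,h_t(q)h_l(q)\le h_{t+l}(q)\le h_t(q)h_l(q)$. Fekete's lemma now gives, uniformly in $q\in(0,2]$, $t$ and unit $x$,

$$c\,e^{t\Lambda(q)}\le\mathbb E\|\Phi_tx\|^q\le h_t(q)\le Ce^{t\Lambda(q)}.\tag{13}$$

With Lemma 1, the case $t=1$ also gives $\mathbb E\log\|M_0x\|\ge-C$. Thus $\lambda$ is finite.

*(b) The case $\lambda<0$, $\rho\ge1$:* Put $\xi_t=\|\Phi_tx\|$ for a unit vector $x$, and let $\tau$ be the first time that $\xi_t\ge r$. By (13) and the strong Markov property,

$$C\ge\mathbb E\xi_t^\kappa\ge c\,\mathbb E[\xi_\tau^\kappa;\tau\le t].$$

So $\mathbb P(\tau<\infty)\le Cr^{-\kappa}$. After entering $[r,2r)$, the process spends expected time at most $2^{\kappa/2}\sum_th_t(\kappa/2)<\infty$ at or above $r$. Hence

$$\sum_t\mathbb P(r\le\xi_t<2r)\le Cr^{-\kappa}\qquad(r>0).\tag{14}$$

In the other direction,

$$c\le\mathbb E\xi_t^\kappa\le r^{\kappa/2}h_t(\kappa/2)+C\,\mathbb E[\xi_\tau^\kappa;\tau<\infty],$$

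and the first term on the right vanishes as $t\to\infty$. For $r>1$, (14) gives

$$\mathbb E[\xi_\tau^{2\kappa};\tau<\infty]\le C\sum_t\mathbb E[\xi_t^{2\kappa};\xi_t<r]\le Cr^\kappa.$$

Cauchy–Schwarz now yields

$$cr^{-\kappa}\le\mathbb P\big(\sup_t\xi_t\ge r\big)\le Cr^{-\kappa}\qquad(r\ge1).\tag{15}$$

To bound $g_T$ from above, take $r=aT^{1/\kappa}$. With probability at least $1-Ca^{-\kappa}$, no column of any $\Phi_{t,s}$ with $1\le s\le T$ has norm $r$ or more. By (14), $\sum_t\mathbb E[\xi_t^2;\xi_t<r]$ is at most $Cr^{2-\kappa}$ if $\kappa<2$, and at most $C\log r$ if $\kappa=2$. Here the terms with $\xi_t<1$ contribute at most $\sum_th_t(\kappa/2)$. Markov's inequality gives $g_T\lesssim T^{2/\kappa}$ and $g_T\lesssim T\log T$, respectively.

For the lower bound, start from $x=e_1$, stop when $\xi_t\le\eta$, and let $\xi^*$ be the peak of this trial. For a small fixed $\eta$, (15) gives

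$$\mathbb P(\xi^*\ge r)\ge(c-C\eta^\kappa)r^{-\kappa}\ge c'r^{-\kappa}\qquad(r\ge1).$$

The trial has finite mean duration. Restarting from $e_1$ each time, we complete $N=\lfloor cT\rfloor$ independent trials between times 1 and $T$ with probability tending to one. On that event $g_T\ge\sum_{i\le N}(\xi_i^*)^2$.

If $\kappa<2$, the largest term is $\gtrsim T^{2/\kappa}$. If $\kappa=2$, the sum of $\min\{(\xi_i^*)^2,N\}$ has mean at least $cN\log N$ and variance at most $N$ times its mean. Chebyshev's inequality gives $g_T\gtrsim T\log T$.

*(c) Fluctuations:* Let $L_t=\log\|\Phi_t\|_F$. As a function of any one input, $2L_t$ is the logarithm of a nonnegative quadratic. Lemma 1 and Jensen's inequality therefore bound the exponential moments of the Doob martingale increments of $L_t$. For some $q_0\in(0,1]$,

$$\mathbb Ee^{q(L_t-\mathbb EL_t)}\le e^{Cq^2t}\qquad(|q|\le q_0).\tag{16}$$

In particular, $\Lambda(q)\le\lambda q+Cq^2$ for $0<q\le q_0$. Applying (13) with $q=q_0/\sqrt t$ gives

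$$\mathbb E\exp\big(q_0(\log\|\Phi_t\|-\lambda t)/\sqrt t\big)\le C.$$

Every time interval is a union of dyadic blocks, at most two of each length. Taking the maximum over blocks of each length,

$$\mathbb E\max_{1\le s\le t\le T}\big(\log\|\Phi_{t,s}\|-\lambda(t-s)\big)\le C\sum_{2^j\le T}2^{j/2}\log(eT/2^j)\le C\sqrt T.$$

Conversely, $g_T\ge\|\Phi_{T,1}\|_F^2$, while $\mathbb EL_t\ge\lambda t$ and $\operatorname{Var}L_t\le Ct$. Thus $|\frac12\log g_T-\lambda T|\lesssim\sqrt T$ whenever $\lambda\ge0$.

*(d) The effect of larger inputs:* Suppose the system is nonlinear. Let $\mathcal W_r$ be the span of the words of length $r$, and $\mathcal I_r$ the span of those using some $A_k$ with $k\ge1$. We first show that $\mathcal W_r=\mathcal I_r$ for some $r$, by a dimension count familiar from the growth theory of algebras [20].

Irreducibility makes $\mathcal A$ a simple algebra, so its nonzero ideal $\sum_r\mathcal I_r$ contains $I$. Write $I=\sum_{j\le J}D_j$ with $D_j\in\mathcal I_j$. The matrix polynomial $D(\zeta)=\sum_jD_j\zeta^j$ has nonzero determinant. Multiplication by it therefore injects $\bigoplus_{r\le N}\mathcal W_r\zeta^r$ into $\bigoplus_{r\le N+J}\mathcal I_r\zeta^r$. Hence

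$$\sum_{r\le N}(\dim\mathcal W_r-\dim\mathcal I_r)\le Jn^2\qquad\text{for all }N,$$

which proves the assertion. Fix such an $r$, so that $A_0^r\in\mathcal I_r$.

For matrices $P,Q$ and a block $\omega$ of $r$ inputs, put $f(\omega)=\|P\Phi_r(\omega)Q\|_F^2$. Its mean is the sum of $\|PA_{k_1}\cdots A_{k_r}Q\|_F^2$ over all words. The term with $A_0^r$ is at most $C$ times the sum of the others. Thus, for $\sigma\ge1$,

$$c\sigma^2\,\mathbb Ef(\omega)\le\mathbb Ef(\sigma\omega)\le\sigma^{2r}\,\mathbb Ef(\omega).$$

By Lemma 1, uniformly over $P,Q$ with $f\not\equiv0$,

$$\mathbb E\log f(\sigma\omega)-\mathbb E\log f(\omega)\ge2\log\sigma-C.\tag{17}$$

Scaling the blocks one at a time shows that the Lyapunov exponent increases by at least $(\log\sigma-C)/r$. This proves part (c).

*(e) The critical case:* Fix $\sigma$ so that the right side of (17) is at least 2. For a block $\omega$ of $r$ consecutive inputs in $\Phi_t$, let $\varphi(\omega)=2\mathbb E[L_t\mid\omega]-2\mathbb EL_t$. Average over the products $P,Q$ on either side of the block. Step (d) and Lemma 1 give $\mathbb E\varphi(\sigma\omega)\ge2$ and $\mathbb E\varphi(\sigma\omega)^2\le C$.

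By Cauchy–Schwarz, the region outside a large fixed ball contributes at most 1 to the first expectation. Inside that ball, the density of $\sigma\omega$ is bounded by a constant times that of $\omega$. Hence $\mathbb E|\varphi(\omega)|\ge c$.

The functions $\varphi$ for disjoint blocks are mutually orthogonal projections of $2L_t$. Therefore $\operatorname{Var}L_t\ge ct$ for $t\ge r$. By (16), the fourth central moment is at most $Ct^2$. Hölder's inequality then gives $\mathbb E(L_t-\mathbb EL_t)^+\ge c\sqrt t$, and the Paley–Zygmund inequality gives

$$\mathbb P(L_t\ge\mathbb EL_t+c\sqrt t)\ge c.$$

Now let $\lambda=0$, so that $\mathbb EL_t\ge0$. Split the horizon into $N$ independent stretches. For large $T$, we get $\log g_T\ge c\sqrt{T/N}$ with probability at least $1-(1-c)^N$. With step (c), this proves $\log g_T\asymp\sqrt T$.

If $\rho=1$, then (13) gives $\mathbb Eg_T\le CT^2$. For a nonlinear system this excludes $\lambda=0$, so $\lambda<0$ and step (b) applies. This completes part (a).

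*(f) Reducible systems:* If $\mu$ is induced on $\mathbb R^n/U$, the compression of $G_T$ to $U^\perp$ is the Gramian of $\mu$. Hence $\gamma_T\lesssim\min_\mu\gamma_T(\mu)$ for every system.

Assume (A). If an autonomous mode has $\rho<1$, the bound $\gamma_T\ge T$ gives the converse. Otherwise the autonomous modes are $\mu_j$ for $j$ in some set $J$. The maximal proper invariant subspaces are then the corresponding $R_j$, and $\mathcal E_j\asymp\gamma_T(\mu_j)$. None of these subspaces contains $N_J$, so $N_J=\mathbb R^n$. By (7), $\gamma_T\asymp\lambda_{\min}(H)\ge c\min_{j\in J}\mathcal E_j$.

Assume (B), and put $\kappa_*=\max_\mu\kappa(\mu)$. If $\kappa_*=2$, the bound $\gamma_T\ge T$ again suffices. Otherwise fix $p>\kappa_*$, and use the chain $v_l$ from Section III-A(d).

For a unit vector $v$, the space $\mathcal A^\top v$ contains a minimal nonzero subspace invariant under the transposes. On it, the system is the transpose of an autonomous mode, so (15) applies to any unit vector $v'$ in it. Such a $v'$ is a linear combination of transposed words of length less than $n$ applied to $v$.

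Therefore, for every matrix $P$, Lemma 1 gives some $l<n$ with $\|Pv_l\|\ge c_v\|Pv'\|$ with probability at least $1/2$. Take $P$ to be the first product of an independent chain for which $\|Pv'\|$ reaches a given level, and sum over $l<n$. This gives

$$\mathbb P(\sup_l\|v_l\|>r)\ge c_v'r^{-\kappa_*}\qquad(r\ge1).$$

Hence each $v$ has a level $r(v)\ge2$ at which this probability exceeds $r(v)^{-p}$. The probability is lower semicontinuous in $v$, so by compactness we may take all $r(v)\le C$. Iterating with the strong Markov property gives $\mathbb P(\sup_l\|v_l\|>r)\ge(Cr)^{-p}$ for all unit $v$ and $r\ge1$.

Thus $\psi(v)\ge c\|v\|^p$ for $\|v\|\le1$, and the matrix $H$ of Section III-A(f) satisfies $H\succeq cT^{2/p}I$. Letting $p\downarrow\kappa_*$ completes part (b). ∎

### D. Proof of Theorem 4

If $\rho<1$, the state approaches a stationary ergodic solution exponentially fast in mean square. The ergodic theorem and the central limit theorem for stationary ergodic square-integrable martingale differences [21] give the result.

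Suppose $\rho\ge1$. We show that the noise which creates the large states is almost disjoint from the noise which enters $S_T$ at those states. Put

$$a_t=\|\tilde u_t\|^2\sum_{s=1}^t\|\Phi_{t,s}\|_F^2,\qquad b_s=\sum_{t=s}^T\|\tilde u_t\|^2\|\Phi_{t,s}\|_F^2,$$

with $a_0=b_{T+1}=0$. We claim that, in probability,

$$\Delta_T/g_T\to0,\qquad\text{where }\Delta_T=\sum_{t=0}^T\sqrt{a_tb_{t+1}}.\tag{18}$$

If $\lambda<0$, take $q=\min\{1,2\kappa/3\}$. The variables $a_t$ and $b_{t+1}$ are independent and have bounded moments of order $q/2$. Thus $\mathbb E\Delta_T^q\le CT$, and Theorem 3 gives (18).

If $\lambda\ge0$, let $l$ be the length in the hypothesis. Then $\mathbb E\|P\Phi_lQ\|_F^2\ge c\|P\|^2\|Q\|^2$ for all $P,Q$. With probability tending to one, all $\|M_t\|$ and $\|\tilde u_t\|$ with $t\le T$ are at most $T$. For $s\le t<t'\le T$, apply Lemma 1 to the $l$ factors of $\Phi_{t',s}$ that end at time $t$. A union bound gives

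$$\|\Phi_{t',t+1}\|\,\|\Phi_{t,s}\|\le T^C\sqrt{g_T}$$

for all such triples, with probability tending to one. When fewer than $l$ factors are available, this follows from $\|\Phi_{t,s}\|\le T^l$. Hence $\Delta_T\le T^C\sqrt{g_T}$. By Theorem 3, $g_T$ grows faster than every power of $T$, which proves (18).

Let $\mathcal D=\{s:b_s>a_{s-1}\}$, a set determined by the inputs, and define

$$z'_t=\mathbf 1\{t+1\notin\mathcal D\}\ \tilde u_t\otimes\sum_{s\in\mathcal D,\ s\le t}\Phi_{t,s}w_s.$$

Then

$$\mathbb E\Big[\sum_t\|z_t-z_t'\|^2\,\Big|\,u\Big]\le\sum_s\min\{a_{s-1},b_s\}\le\Delta_T.$$

Form $S'_T$ and $V'_T$ from $z_t'$ as in (2). By (12) and (18), both $(V_T'-V_T)/g_T$ and $(S'_T-S_T)/\sqrt{g_T}$ tend to zero in probability.

Given the inputs and $(w_s)_{s\in\mathcal D}$, the vectors $z'_t$ are fixed, and $S'_T$ is linear in the remaining noise. So $S_T'(V'_T)^{-1/2}$ is exactly standard Gaussian whenever $V'_T$ is invertible. By (12), it differs from $S_TV_T^{-1/2}=(\hat A-A_\star)V_T^{1/2}$ by a term tending to zero in probability. ∎

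### E. Proofs of Lemmas 2–4

*Proof of Lemma 2.* Put $\Sigma_t=\sum_{s\le t}a_s$, which is positive almost surely. Let $p'$ be the exponent conjugate to $p$, and $\alpha=1/(4kp')$. Let $\mathbb E'$ integrate over $\omega_t$ only.

The variables $a_t$ and $\Sigma_t$ do not depend on $\omega_t$, and $\Sigma_T$ is a polynomial of degree at most $2k$ in it. Since $\Sigma_t/\Sigma_T\le1$, Hölder's inequality, Lemma 1 and Jensen's inequality give, in turn,

$$\mathbb E'\Big[Y_t\frac{\Sigma_t}{\Sigma_T}\Big]\le y\Big(\mathbb E'\Big(\frac{\Sigma_t}{\Sigma_T}\Big)^{1/(4k)}\Big)^{1/p'}\le Cky\Big(\frac{\Sigma_t}{\mathbb E'\Sigma_T}\Big)^\alpha\le Cky\,\mathbb E'\Big(\frac{\Sigma_t}{\Sigma_T}\Big)^\alpha.$$

Multiply by $a_t/\Sigma_t$, take expectations and sum over $t$. The result follows from the pathwise bound

$$\sum_{t\le T}a_t\Sigma_t^{\alpha-1}\le\int_0^{\Sigma_T}r^{\alpha-1}\,dr=\Sigma_T^\alpha/\alpha.\qquad∎$$

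*Proof of Lemma 3.* Take $t=0$. Inside $\mathbb R^{m+1}\otimes\mathbb R^{n\times n}$, consider

$$\mathcal S_i=\operatorname{span}\{\tilde u_j\otimes\Phi_j:j<i\},\qquad\mathcal T_i=\mathbb R^{m+1}\otimes\mathcal A\Phi_i.$$

The first sequence increases and the second decreases. Suppose $\mathcal T_i\not\subset\mathcal S_i$, and choose a linear functional $F$ that vanishes on $\mathcal S_i$ but not on $\mathcal T_i$.

Words of length less than $n^2$ span $\mathcal A$. So for some $j<n^2$, the expression $F(\tilde u_{i+j}\otimes\Phi_{i+j,i}\Phi_i)$ is a nonzero polynomial in $u_i,\dots,u_{i+j}$. It is nonzero almost surely, and then $\dim\mathcal S_{i+n^2}>\dim\mathcal S_i$. The ambient dimension is $(m+1)n^2$, so $\mathcal T_k\subset\mathcal S_k$ almost surely.

Each $e_a\otimes B_i\Phi_k$ is therefore a linear combination of the $\tilde u_j\otimes\Phi_j$, $j<k$, with coefficients depending only on $\omega_0$. Apply these identities to $x$ and use Cauchy–Schwarz. ∎

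*Proof of Lemma 4.* We condition on alternate states, as in Besag's coding method [22]. Given the inputs, the states have density proportional to $\exp(-\frac12\sum_{t=0}^T\|x_{t+1}-M_tx_t\|^2)$. Given also the even-time states, the states at odd times $t\le T$ are independent Gaussians with covariances $(I+M_t^\top M_t)^{-1}$.

For a unit vector $\theta$, the conditional variance of $\theta^\top z_t$ is thus at least $\|\theta(u_t)\|^2/(1+\|M_t\|^2)$. By Lemma 1, there is a $c>0$ such that this ratio is at least $c^2$ with probability at least $0.9$, for every $\theta$. When it is, $|\theta^\top z_t|\ge c$ has conditional probability at least $0.3$.

Both families of events have finite VC dimension, being nonnegativity sets of finite-dimensional spaces of functions. For such families, the uniform law of large numbers [23] holds for independent, not necessarily identically distributed, samples. Apply it first to the inputs and then conditionally to the odd-time states. With probability tending to one, every unit $\theta$ satisfies $|\theta^\top z_t|\ge c$ for at least a quarter of the odd times. ∎

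## IV. Examples

We illustrate the results with systems whose rates can be computed in closed form.

*Input strength:* Consider $x_{t+1}=\sigma u_tx_t+w_{t+1}$. Here $\rho=\sigma^2$ and $\lambda=\log(\sigma/\sigma_c)$, where $\sigma_c=\exp(-\mathbb E\log|u_t|)\approx1.887$. For $1\le\sigma<\sigma_c$, the tail index solves $\sigma^\kappa\,\mathbb E|u_t|^\kappa=1$. Increasing $\sigma$ passes through all five phases.

| $\sigma$ | $<1$ | $1$ | $\sqrt{\pi/2}$ | $\sigma_c$ | $>\sigma_c$ |
|---|---|---|---|---|---|
| Error | $T^{-1/2}$ | $(T\log T)^{-1/2}$ | $T^{-1}$ | $e^{-\Theta(\sqrt T)}$ | $(\sigma_c/\sigma)^Te^{O(\sqrt T)}$ |

Every rate $T^{-a}$ with $a>1/2$ occurs for some $\sigma\in(1,\sigma_c)$.

*The second-moment operator:* The scalar systems $(A_0,A_1)=(0,\sqrt{\pi/2})$ and $(\sqrt{\pi/2},0)$ have the same $\tilde A$. The first is learned at rate $T^{-1}$ and the second exponentially fast. Thus $\tilde A$ alone does not determine the rate.

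*Cascades:* Let $M_t=\begin{bmatrix}au_t&0\\1&bu_t\end{bmatrix}$ with $a\ne b$ and $a>0$. The only autonomous mode is the first coordinate. The optimal rate is therefore the one in the table with $\sigma=a$, whether the second coordinate is stable or explosive.

## V. Conclusions

Under Assumption 2, the difficulty of identifying a bilinear system is set by the Gramian along the realized inputs, and least squares attains the resulting limit. Beyond mean-square stability, the rate is governed first by a tail index and then by the Lyapunov exponent.

Two limitations remain. Our constants depend on the system and the confidence level, and we do not claim that they are polynomial in the dimension. We also do not cover systems that both fail to be almost surely stable and have a repeated mode with $\rho\ge1$. Least squares can be inconsistent in that class, and determining exactly when is left open.
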